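# The Worst Case Performance of Hedge Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Hedge guides a player who chooses repeatedly among $N$ options. We let an adversary distribute a unit budget over finitely many attacks in each round, so that the two sides play a zero-sum matrix game. We prove that no algorithm can decide, given the matrix, whether the worst case regret of Hedge with its standard tuning is asymptotic to the classical bound $\sqrt{(T\ln N)/2}$. The exact worst case loss per round is also undecidable, for every fixed value of the Hedge parameter. Both results hold for matrices of one fixed size, and for both fractional and binary adversaries. We further give a $10\times 9$ game in which periodic schemes miss the optimum by an amount linear in the horizon, and we show that undecidability persists when the adversary cuts one link of a network per round.

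## Keywords

Hedge Algorithm, Adversary, Regret, Zero-Sum Game, Undecidability, Periodic Performance, Path Selection

## 1. Introduction

In path selection and interdiction problems an adaptive player faces an opponent of limited means. In [1] Anagnostou and Lambrou have asked how much loss such an opponent can inflict on a player who uses Hedge. Their options are independent, in the sense that effort spent against one option does not harm any other. The best binary strategy is then greedy and ends in a rotation.

In this paper one attack may harm several options. In Section 2 we formulate the problem, and in Section 3 we examine the plays that reach the standard upper bounds. In Section 4 we translate Turing machines into a fluid model, and in Section 5 we translate this model into a game. Section 6 treats periodic schemes and network interdiction. Our main result is that it is undecidable whether the standard bounds on Hedge are tight in a given game.

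### 1.1. The Game

A game is a matrix $A\in[0,1]^{N\times M}$. Its rows are the player's *options* and its columns are the adversary's *attacks*. In round $t=0,\dots,T-1$ the adversary splits a unit budget according to a probability vector $\mu^t$, which produces the penalties $\ell^t=A\mu^t$. The sequence $(\mu^t)$ is a *play*. It is *binary* if every $\mu^t$ is a unit vector. The game of [1] is the identity matrix.

The player bets according to a probability vector $p^t$ and loses $L^t=\sum_i p_i^t\ell_i^t$. With $x^t=\sum_{\tau<t}\ell^\tau$, the total loss and the regret are

$$L=\sum_{t=0}^{T-1}L^t,\qquad R=L-\min_i x_i^T .$$

The *value* of $A$ is $\min_p\max_\mu p^{\mathsf T}A\mu$. All games below have value at most $1/2$, and therefore $\min_i x_i^T\le T/2$.

### 1.2. The Hedge Algorithm

Hedge is due to Freund and Schapire [2]. With equal initial weights and parameter $\beta=e^{-\eta}\in(0,1)$, it plays

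$$p_i^t=\frac{\beta^{x_i^t}}{\sum_j\beta^{x_j^t}} .$$

Let $L_{\max}$ and $R_{\max}$ be the maxima of $L$ and $R$ over all plays of length $T$. The classical guarantee [3, Theorem 2.2] gives

$$L_{\max}-\frac T2\le R_{\max}\le B:=\frac{\ln N}{\eta}+\frac{\eta T}{8}. \tag{1}$$

A *tuning* is a choice $\eta=\eta_T$ with $\eta_T\to0$ and $\inf_T\eta_T\sqrt T>0$. The standard tuning $\eta_T=\sqrt{8\ln N/T}$ gives $B=\sqrt{(T\ln N)/2}$. For fixed $\beta$ the corresponding bound, which we derive in Section 3, is

$$\limsup_{T\to\infty}\frac{L_{\max}}{T}\le\lambda:=\frac1{1+\sqrt\beta}. \tag{2}$$

### 1.3. Adversarial Analysis

In [4] Gravin, Peres and Sivan have proved that the regret bound is asymptotically tight for even $N$ when all penalty vectors are allowed. Their adversary first alternates and then lets one option pull ahead. In [5] Anagnostou and Lambrou have reached (2) with two options, by alternating from the weight ratio $1:\sqrt\beta$. We use both devices. In [6] Guo and Mu have shown that optimal play in rational $2\times2$ zero-sum games without dominant strategies is periodic apart from a short segment.

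Deng, Schneider and Sivan [7] have reduced play against a mean-based learner to a control problem in continuous time, and we use the same scaling. In [8] Assos, Dagan and Daskalakis have solved the zero-sum problem against *continuous time* Hedge by convex programming. They have also shown that discrete time can give the adversary an extra amount of order $\eta T$. Our result concerns the coefficient of this term.

NP-hardness is known for general-sum games [8] [9] [10], and for zero-sum games against a player who follows the leader [11]. Andrade, Frongillo and Piliouras [12] have proved that reachability is undecidable for replicator dynamics in general matrix games. We know of no earlier undecidability result for the worst case loss or regret of Hedge.

Our reduction starts from a theorem of Hooper [13]. Blondel, Bournez, Koiran and Tsitsiklis [14] have applied it to piecewise affine systems, and we borrow the encoding of a tape by two real numbers from that literature. Gamarnik and Katz [15] have simulated machines by fluid models. Phases of geometrically growing length go back to Shapley's example for fictitious play [16].

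### 1.4. Interpretations and Applications

In load distribution, $A_{ia}$ is the delay that a competing traffic pattern $a$ causes on path $i$. In interdiction, the rows are the routes on an evader's list and the columns are links, with $A_{ia}=1$ if route $i$ uses link $a$ and $A_{ia}=0$ otherwise. In both cases one attack affects several options as soon as paths share resources.

## 2. Problem Formulation

For any single horizon, $L_{\max}$ can be approximated by the recursion of [1]. We ask about long games.

**Problem 1.** *Given a rational matrix $A$ of value $1/2$, decide whether the bounds (1) and (2) are asymptotically attained.*

A Turing machine is *immortal* if it never halts from some configuration, where the state and the contents of the whole infinite tape are arbitrary. Otherwise it is *mortal*. Hooper's theorem [13] states that no algorithm decides whether a given machine is immortal. By compactness, a machine is immortal if and only if it has arbitrarily long computations.

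**Theorem 1.** *There are integers $N,M$ and an algorithm that converts any Turing machine into a rational matrix $A\in[0,1]^{N\times M}$ of value $1/2$ with the following properties.*

*(a) If the machine is immortal, then $L_{\max}/T\to\lambda$ for every fixed $\beta$. For every tuning, $R_{\max}/B\to1$ and $(L_{\max}-T/2)/B\to1$. Binary plays attain these limits.*

*(b) If the machine is mortal, then $\limsup L_{\max}/T<\lambda$ for every fixed $\beta$, and $\limsup R_{\max}/B<1$ for every tuning.*

*Hence Problem 1 is undecidable for each fixed $\beta$ and for each tuning, whether the adversary is fractional or binary.*

The idea is as follows. To reach either bound, the adversary must make Hedge oscillate between two options in almost every round. In our game the attacks that do this for one pair of options also shift all other pairs, until another pair takes the lead. The adversary is thereby led through a sequence of phases, and each phase performs one step of a computation.

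## 3. Plays That Reach the Bounds

### 3.1. Sharp Plays

Put $S^t=\sum_i p_i^t\ell_i^t(1-\ell_i^t)$. A sequence of plays with $T\to\infty$, against a fixed $\beta$ or a tuning, is *sharp* if for some $h\in(0,1)$

$$\sum_{t<T}\left(S^t+|L^t-h|\right)=o(T).$$

The next lemma keeps track of the slack in the usual potential argument (see [2] [17]).

**Lemma 1.** *Let $A$ have value at most $1/2$. For fixed $\beta$, inequality (2) holds, and plays with $L/T\to\lambda$ are sharp with $h=\lambda$. For a tuning, plays with $R/B\to1$ are sharp with $h=1/2$.*

**Proof:** Let $\rho_t=\sum_i p_i^t\beta^{\ell_i^t}\in[\beta,1]$. Then

$$\prod_{\tau<t}\rho_\tau=\frac1N\sum_i\beta^{x_i^t}. \tag{3}$$

First fix $\beta$ and put $\theta=\sqrt\beta$, so that $(1-\beta)\lambda=1-\theta$. The second derivative of $\beta^x$ on $[0,1]$ is at least $\beta\eta^2$. Therefore $\beta^x\le1-(1-\beta)x-\frac12\beta\eta^2x(1-x)$, and

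$$(1-\beta)L^t+\tfrac12\beta\eta^2S^t\le1-\rho_t. \tag{4}$$

With $\psi(x)=x-1-\ln x\ge0$ we have $1-\rho_t=1-\theta-\theta\ln(\rho_t/\theta)-\theta\psi(\rho_t/\theta)$. By (3) and $\min_ix_i^T\le T/2$, we also have $\sum_t\ln(\rho_t/\theta)\ge-\ln N$. Summing (4) gives

$$(1-\beta)L+\tfrac12\beta\eta^2\sum_tS^t+\theta\sum_t\psi(\rho_t/\theta)\le(1-\theta)T+\theta\ln N .$$

This proves (2). If $L/T\to\lambda$, both sums on the left are $o(T)$, and hence $\sum_t|\rho_t-\theta|=o(T)$. By (4), $L^t-\lambda\le|\rho_t-\theta|/(1-\beta)$. Since $\sum_t(L^t-\lambda)=o(T)$, it follows that $\sum_t|L^t-\lambda|=o(T)$.

Now take a tuning. Taylor's formula gives $\ln\rho_t=-\eta L^t+\frac12\eta^2V^t+O(\eta^3)$ uniformly, where $V^t=\frac14-(L^t-\frac12)^2-S^t$ is the variance of $\ell^t$ under $p^t$. Substituting in (3),

$$R=B-\frac1\eta\ln\sum_i\beta^{x_i^T-\min_jx_j^T}-\frac\eta2\sum_t\left[\left(L^t-\tfrac12\right)^2+S^t\right]+O(\eta^2T). \tag{5}$$

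Both subtracted terms are nonnegative, and $B=\Theta(\eta T)$. Thus $R/B\to1$ forces the last sum to be $o(T)$, and the Cauchy–Schwarz inequality gives sharpness. □

### 3.2. Fluid Limits

To a play of length $T$ we associate the function on $[0,1]$ that equals $\frac1T\sum_{\tau<t}\mu^\tau$ at $s=t/T$ and is linear between these points. These functions are uniformly Lipschitz. Every sequence of plays with $T\to\infty$ therefore has a subsequence along which they converge uniformly to a *fluid limit* $m$. Its components are nondecreasing and $\sum_am_a(s)=s$. The scaled cumulative penalties converge uniformly to $X(s)=Am(s)$.

**Lemma 2.** *Let $\varphi:\mathbb R^N\to\mathbb R$ be continuous, with $\varphi(cx)=c\varphi(x)$ for $c>0$. Suppose that, for some $\Delta_T=o(T)$, attack $a$ receives a total budget of $o(T)$ in the rounds with $\varphi(x^t)>\Delta_T$. Then $\dot m_a(s)>0$ implies $\varphi(X(s))\le0$.*

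**Proof:** If $\varphi(X(s))>0$, there are $c>0$ and a neighborhood of $s$ such that, for large $T$, we have $\varphi(x^t)\ge cT>\Delta_T$ whenever $t/T$ lies in that neighborhood. Hence $m_a$ is constant there. □

## 4. From Machines to Fluid Runs

### 4.1. Transition Systems

A *system* of dimension $d\ge0$ consists of a finite directed graph $(Q,E)$ and a finite set $K$ of *moves*. The graph has no loops, and any two nodes are joined by at most one edge, counting both directions. Each move $k$ has an edge $e(k)$ and a pair $(u_k,v_k)$ of rational points in $[0,1]^d$. Let $P_e$ be the convex hull of the pairs with $e(k)=e$.

An *orbit* is a sequence in $Q\times[0,1]^d$ in which $(q,r)$ may be followed by $(q',r')$ only if $e=(q,q')$ is an edge and $(r,r')\in P_e$. A system is *immortal* if it has arbitrarily long orbits.

**Lemma 3.** *Any Turing machine can be effectively converted into a system that is immortal if and only if the machine is. The graph, the dimension and the number of moves do not depend on the machine.*

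**Proof:** Number the states and the $\Gamma$ tape symbols from $0$. An instruction is a tuple $(\sigma,a,\sigma',a',\delta)$: in state $\sigma$ reading $a$, enter state $\sigma'$, write $a'$, and move right if $\delta=0$ or left if $\delta=1$. Encode the machine by an integer $\kappa$.

*A fixed interpreter.* A counter program has finitely many locations, nonnegative integer counters and transitions. Each transition increments a counter, decrements it, or tests it for zero. Such programs compute all partial recursive functions [18], and a nondeterministic loop can guess an integer.

There is therefore one nondeterministic counter program $U$ with the following property. When it starts with counters $(\kappa,0,\dots,0)$, the possible contents of six designated counters at its final location are exactly the tuples $(\sigma,a,\sigma',a',\delta,a'')$ formed by an instruction and an arbitrary symbol $a''$.

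Given the machine, we can compute an integer $D\ge1$ such that each of these finitely many tuples is produced within $D$ steps with all counters at most $D$. We also take $D$ larger than all location and state numbers.

*Registers and relations.* We use real registers in $[0,D]$ for the location of $U$, its counters, a timer and the state of the machine. Two further registers $\xi_L,\xi_R\in[0,1]$ represent the tape. Put

$$\pi_a(\xi)=\frac{2a+\xi}{2\Gamma}.$$

This expression is linear in $(a,\xi)$. For distinct symbols $a$, the sets $\pi_a([0,1])$ are disjoint subintervals of $[0,1]$. We allow the following relations between old and new register values, always within the stated ranges.

1. *Program steps*, one for each transition of $U$. The location and counters are tested and changed as the transition prescribes, the timer increases by $1$, and all other registers are unchanged.
2. A *right step*. Here $\delta=0$, $\ \xi_R=\pi_a(\xi_R^{\rm new})$ and $\xi_L^{\rm new}=\pi_{a'}(\xi_L)$.
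3. A *left step*. Here $\delta=1$, $\ \xi_L=\pi_{a''}(\xi_L^{\rm new})$ and $\xi_R^{\rm new}=\pi_{a''}(\pi_{a'}(\zeta))$, where $\zeta=2\Gamma\xi_R-2a$ must lie in $[0,1]$.

We call the last two *tape steps*. In them, $\sigma,a,\sigma',a',\delta,a''$ denote the old values of the designated counters. A tape step also requires the location to be final and the state register to equal $\sigma$. It sets the state register to $\sigma'$, the timer to $0$, the location to the initial one and the counters to $(\kappa,0,\dots,0)$.

Each relation is a nonempty rational polytope, given by a fixed number of inequalities in a fixed dimension. Its vertices are thus computable and bounded in number.

*Correctness.* Suppose the machine is immortal. Represent a half tape $a_0a_1\dots$, read away from the head, by $\sum_j2a_j(2\Gamma)^{-j-1}$, and include the scanned cell in the right half. Each machine step is then reproduced by a computation of $U$ followed by a tape step. This gives an infinite chain of related register vectors.

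Conversely, suppose that there are arbitrarily long chains. Because of the timer, any $D+1$ consecutive steps include a tape step. After the first tape step $U$ is correctly initialized, so every later tape step uses a true instruction and a true symbol.

Associate an infinite word with each $\xi\in[0,1]$ by the rule $\operatorname{word}(\pi_a(\xi))=a\operatorname{word}(\xi)$, giving the word $000\dots$ to points outside all the intervals $\pi_a([0,1])$. Each later tape step changes the state and the two words by exactly one step of the machine. The machine therefore has arbitrarily long computations.

*The graph.* Divide all registers by $D$. Take nodes $(i,\phi)$, where $i$ indexes the relations and $\phi\in\mathbb Z_3$, and join every $(i,\phi)$ to every $(j,\phi+1)$. The moves of this edge are the vertices of relation $j$, repeated if necessary to reach a fixed number. The graph has the required form, and its orbits project onto exactly the chains. □

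### 4.2. Runs

Each node $q$ of a system now holds a fluid vector $(c_q,y_q)\in\mathbb R\times\mathbb R^d$, initially zero. One unit of a move $k$ with $e(k)=(q,q')$ subtracts $(1,u_k)$ at $q$ and adds $2(1,v_k)$ at $q'$. Thus $c_q$ and the coordinates $y_{q,j}$ are linear forms in the vector $n\in\mathbb R^K$ of amounts of the moves, and $\sum_qc_q=\sum_kn_k$.

The *fences* are the forms

$$c_q,\qquad y_{q,j},\qquad c_q-y_{q,j}\qquad(q\in Q,\ 1\le j\le d).$$

The *guard* $g_e$ of an edge $e$ is the sum of $c_q$ over all nodes other than its two endpoints. We write $f(k)$ and $g_e(k)$ for the coefficients of $n_k$ in a fence $f$ and in a guard. Note that $g_{e(k)}(k)=0$.

A *run* is a map $n:[0,1]\to\mathbb R^K$ with nondecreasing components, $n(0)=0$ and $\sum_kn_k(s)=s$, such that for almost every $s$ and every $k$

$$\dot n_k(s)>0\ \Longrightarrow\ g_{e(k)}(n(s))=0\ \text{ and }\ f(n(s))\ge0\text{ for all fences }f. \tag{6}$$

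Every run is Lipschitz. We call the intervals $I_j=[2^{-j-1},2^{-j}]$, $j\ge0$, the *stages*.

**Lemma 4.** *(a) An immortal system has a run and edges $e_0,e_1,\dots$ with the following properties. On $I_j$ only moves of $e_j$ increase, $g_{e_j}=0$, and all fences are nonnegative. All other guards are positive in the interior of $I_j$.*

*(b) A system that has a run is immortal. No run is linear on a neighborhood of $0$.*

**Proof:** (a) Index longer and longer orbits backwards from their last elements. Compactness yields an infinite sequence $(q_j,r_j)_{j\ge0}$ in which $(q_{j+1},r_{j+1})$ may be followed by $(q_j,r_j)$. Let $e_j=(q_{j+1},q_j)$. Write $(r_{j+1},r_j)=\sum_k\alpha_k(u_k,v_k)$ as a convex combination of the moves of $e_j$, and set $\dot n=\alpha$ on $I_j$.

Stage $j$ removes $2^{-j-1}(1,r_{j+1})$ from $q_{j+1}$ and adds $2^{-j}(1,r_j)$ to $q_j$. The sum over stages telescopes, so at time $2^{-j}$ node $q_j$ holds $2^{-j}(1,r_j)$ and all other nodes are empty. In the interior of $I_j$ the two endpoints of $e_j$ hold positive multiples of $(1,r_{j+1})$ and $(1,r_j)$. Every other edge misses one of these endpoints, and the claims follow.

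(b) For almost every $s$ some $\dot n_k(s)$ is positive. By (6) and continuity, at every $s$ all fences are nonnegative and some guard vanishes. For $s>0$ the *support* $\{q:c_q>0\}$ is therefore one node or the two endpoints of an edge. Let $W$ be the open set of $s\in(0,1)$ at which it has two nodes.

The set $W$ is dense. Otherwise the support would be a fixed node $q$ on some interval, and all moves used there would lie on edges at $q$. Take such an edge that is used. Its other endpoint is affected only by moves of that edge, and all of these change its $c$-value in the same direction. That value could not remain zero.

On a component $(s_0,s_1)$ of $W$ the support is a fixed edge $(q,q')$. By (6) only moves of that edge are used, so $\dot c_q=-1$ and $\dot c_{q'}=2$. Hence $c_q(s_0)>0$, which gives $s_0>0$. Since $s_0\notin W$, we get $c_q(s_0)=s_0$, and consequently $s_1=\min(2s_0,1)$.

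Only finitely many components can thus meet any interval $[\epsilon,1]$ with $\epsilon>0$. By density they are adjacent. So for some $s_*>0$ all the intervals $(2^{-j-1}s_*,2^{-j}s_*)$ are components of $W$.

At time $s=2^{-j}s_*$ the support is a single node $q_j$. The fences force all other nodes to be empty, and force $q_j$ to hold $s(1,r_j)$ with $r_j\in[0,1]^d$. On the component $(s/2,s)$, let $\alpha_k$ be the fraction of time given to move $k$. Comparing the contents at the two ends gives

$$r_{j+1}=\sum_k\alpha_ku_k,\qquad r_j=\sum_k\alpha_kv_k .$$

Thus $(q_{j+1},r_{j+1})$ may be followed by $(q_j,r_j)$ for every $j$, and the system is immortal. Finally, the support changes arbitrarily close to $0$, which is impossible if $n$ is linear there. □

## 5. From Fluid Runs to Games

### 5.1. The Penalty Matrix

Given a system, choose a rational $\varepsilon>0$ such that $\varepsilon|Q|\,|f(k)|\le1/4$ and $\varepsilon|g_e(k)|\le1/4$ for all $f,e,k$.

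The options are a *safe* option $o$, one option for each fence $f$, and a *pair* $e^+,e^-$ for each edge $e$. Each move $k$ gives two attacks $k^+$ and $k^-$, with the following penalties.

| Option | $k^+$ | $k^-$ |
|---|---|---|
| $o$ | $1/2$ | $1/2$ |
| $f$ | $1/2+\varepsilon\lvert Q\rvert f(k)$ | $1/2+\varepsilon\lvert Q\rvert f(k)$ |
| $e(k)^+$ | $1$ | $0$ |
| $e(k)^-$ | $0$ | $1$ |
| $e^\pm$ with $e\ne e(k)$ | $1/2+\varepsilon g_e(k)$ | $1/2+\varepsilon g_e(k)$ |

There are also three auxiliary attacks.

| Option | *down* | *tilt* | *up* |
|---|---|---|---|
| $o$ | $1/2$ | $1/2$ | $1/2$ |
| every $f$ | $1/2$ | $1/2$ | $3/4$ |
| every $e^+$ | $1/4$ | $3/4$ | $3/4$ |
| every $e^-$ | $1/4$ | $1/4$ | $3/4$ |

The option $o$ and the attack *up* show that the value is $1/2$. The size of the matrix is

$$N=1+(2d+1)|Q|+2|E|,\qquad M=2|K|+3 .$$

Apart from the displayed zeros and ones, all entries lie in $[1/4,3/4]$.

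### 5.2. Sharp Plays Produce Runs

**Proposition 1.** *Let $m$ be a fluid limit of a sharp sequence of plays in this game. Then $n_k=m_{k^+}+m_{k^-}$ defines a run.*

**Proof:** Choose $\delta_T\to0$ such that $S^t+|L^t-h|\le\delta_T$ in all but $o(T)$ rounds. Put $\gamma=\min(h,1-h)/(2N)$. Consider such a round, with $T$ large, and omit the superscript $t$. There are options $i,j$ with

$$p_i\ell_i\ge\gamma,\qquad p_j(1-\ell_j)\ge\gamma .$$

Since $S^t\le\delta_T$, both $1-\ell_i$ and $\ell_j$ are at most $\delta_T/\gamma$. Entries other than $1$ are at most $3/4$, and entries other than $0$ are at least $1/4$. Hence all but $8\delta_T/\gamma$ of this round's budget goes to attacks $a$ with $A_{ia}=1$ and $A_{ja}=0$.

Every such attack is some $k^\pm$ with $\{i,j\}=\{e(k)^+,e(k)^-\}$. Moreover, $p_i,p_j\ge\gamma$ implies that $x_i$ and $x_j$ exceed the smallest cumulative penalty by at most $\Delta_T=\eta^{-1}\ln(1/\gamma)=o(T)$.

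It follows that the auxiliary attacks receive a total budget of $o(T)$. Therefore $\sum_kn_k(s)=s$, and the first table, together with $g_{e(k)}(k)=0$, gives

$$X_o=\frac s2,\qquad X_f=\frac s2+\varepsilon|Q|f(n),\qquad\frac{X_{e^+}+X_{e^-}}2=\frac s2+\varepsilon g_e(n).$$

It also follows that Lemma 2 applies to $k^\pm$, with $e=e(k)$ and $\varphi(x)=\frac12(x_{e^+}+x_{e^-})-\min_ix_i$. For almost every $s$ with $\dot n_k(s)>0$ we obtain

$$g_e(n)\le0,\qquad g_e(n)\le|Q|f(n)\quad\text{for all fences }f. \tag{7}$$

Suppose the smallest fence had a value $-\nu<0$. Since $g_e$ is a sum of $|Q|-2$ fences, we would have $g_e\ge-(|Q|-2)\nu>-|Q|\nu$, contrary to (7). All fences are thus nonnegative. Then $g_e\ge0$, so $g_e=0$, which proves (6). □

### 5.3. Runs Produce Asymptotically Optimal Plays

**Proposition 2.** *If the system is immortal, there are binary plays, one for each large $T$, such that $L/T\to\lambda$ for every fixed $\beta$, and $L-T/2=R=(1-o(1))B$ for every tuning.*

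**Proof:** Let $n$ be the run of Lemma 4(a). Put $H=\lceil T^{3/4}\rceil$ and $T'=\lfloor(T-3H-1)/2\rfloor$. Note that $\eta H\to\infty$ both for fixed $\beta$ and for a tuning.

Let $s$ increase from $0$ to $1$, and write $k$ in a list whenever $T'n_k(s)$ first reaches a new positive integer, breaking ties arbitrarily. The list has between $T'-|K|$ and $T'$ entries. The counts of the entries that precede an entry written at time $s$ differ from $T'n(s)$ by at most $1$ in each coordinate.

The adversary plays as follows:

1. *down* for $H$ rounds, and then *tilt* once;
2. $k^-$ followed by $k^+$, for each entry $k$ of the list;
3. *up* in the remaining rounds, of which there are at least $2H$.

The two rounds of an entry $k$ add $1$ to $x_o$ and $1+2\varepsilon|Q|f(k)$ to $x_f$. For every edge $e$, they add $1+2\varepsilon g_e(k)$ to both $x_{e^+}$ and $x_{e^-}$. Just before an entry written at time $s$, we therefore have $x_{e^+}-x_{e^-}=1/2$ exactly, and

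$$x_{e^\pm}-x_o=-\frac H4+2\varepsilon T'g_e(n(s))+O(1),\qquad x_f-x_o=2\varepsilon|Q|T'f(n(s))+O(1). \tag{8}$$

Fix $\delta>0$. Let $Z$ be a finite union of closed intervals in the interiors of the stages, of total length at least $1-\delta$. At least $(1-\delta)T'-O(1)$ entries are written at times in $Z$.

For such an entry $k$, the guard of $e(k)$ is zero, the fences are nonnegative, and the other guards are bounded below by a positive constant depending on $Z$. By (8), the pair of $e(k)$ lies below every other option by at least $H/4-O(1)$. It therefore carries all but $o(1)$ of the bet in both rounds. In each of the two rounds the attacked member of the pair is the one whose cumulative penalty is smaller by $1/2$. Uniformly over these rounds,

$$L^t=\frac1{1+\sqrt\beta}+o(1),\qquad S^t=o(1).$$

Since $\delta$ is arbitrary, this and (2) prove the claim for fixed $\beta$.

For a tuning, $1/(1+\sqrt\beta)\to1/2$, so the last sum in (5) is $o(T)$. At the end of the list (8) holds with $s=1$. The final rounds then raise every other option by at least $H/2$ relative to $o$. Thus $x_o^T=T/2$ is the smallest cumulative penalty, by a margin of at least $H/4-O(1)$. The logarithm in (5) tends to $0$, and $L-T/2=R=(1-o(1))B$. □

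**Proof of Theorem 1:** Apply Lemma 3 and form the matrix of Section 5.1. Its size does not depend on the machine. If the machine is immortal, Proposition 2 and the bounds (1) and (2) give (a).

If either upper limit in (b) equals its bound, then by Lemma 1 some sequence of maximizing plays is sharp. Proposition 1 gives a run, and by Lemmas 4(b) and 3 the machine is immortal. This proves (b). Undecidability follows from Hooper's theorem. □

## 6. Periodic and Binary Schemes

### 6.1. Failure of Periodic Schemes

The adversaries of [1] [4] [5] [6] mentioned in the introduction consist of a few periodic phases and short transients. A small game already defeats all schemes of this kind.

Take the directed triangle on $\mathbb Z_3$, with $d=0$, one move $k$ on each edge $(k,k+1)$, and $\varepsilon=1/24$. The matrix of Section 5.1 has $10$ rows and $9$ columns. The attacks $k^\pm$ give penalty $11/24$ to the pair of the next edge and $7/12$ to the pair of the previous edge. They give penalties $3/8$, $3/4$ and $1/2$ to the fences $c_k$, $c_{k+1}$ and $c_{k+2}$.

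**Theorem 2.** *In this game $L_{\max}/T\to\lambda$ for every fixed $\beta$. However, for every $\beta$ and every integer $J$ there is $\gamma>0$ with the following property. If a play of length $T\ge1/\gamma$ consists of at most $J$ consecutive phases, each periodic with period at most $\gamma T$, then $L\le(\lambda-\gamma)T$.*

**Proof:** The triangle is immortal, so Proposition 2 gives the first claim. If the second claim failed for $\gamma=1,1/2,1/3,\dots$, the counterexamples would form a sharp sequence by Lemma 1. Within each phase their cumulative budgets are within $o(T)$ of an affine function of time. A fluid limit is therefore piecewise linear with at most $J$ pieces. By Proposition 1 it gives a run that is linear near $0$, contrary to Lemma 4(b). □

### 6.2. Interdiction of Overlapping Routes

We now return to the binary model of [1]. All penalties are $0$ or $1$, and the adversary cuts exactly one link per round. The only change is that the routes on the player's list may share links. Every $0$–$1$ matrix arises in this way, from a chain of links each of which has parallel bypasses that cannot be attacked. Let $L_{\rm maxbin}$ be the maximum of $L$ over binary plays.

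**Theorem 3.** *Fix $\beta\in(0,1)$ with $\theta=\sqrt\beta$ rational. No algorithm decides, given a $0$–$1$ matrix of value at most $1/2$, whether $L_{\rm maxbin}/T\to\lambda$.*

**Proof:** We convert a system into a matrix such that $L_{\rm maxbin}/T\to\lambda$ if the system is immortal, and $\limsup L_{\rm maxbin}/T<\lambda$ otherwise. The theorem then follows from Lemma 3 and Hooper's theorem.

*Links and routes.* Choose positive integers $\Lambda,G$ such that all $\Lambda f(k)$ and $\Lambda g_e(k)$ are integers in $[-G,G]$. There are links $(k,j)$ for $k\in K$ and $1\le j\le2G$, and two auxiliary links. The routes are of three kinds.

- The *core* routes are all routes that use exactly one auxiliary link and, for each $k$, exactly $G$ of the links $(k,j)$.
- The route of a fence $f$ uses both auxiliary links and the links $(k,j)$ with $j\le G+\Lambda f(k)$.
- The routes $e^+,e^-$ of an edge $e$ use no auxiliary link. If $e(k)\ne e$, both use the links $(k,j)$ with $j\le G+\Lambda g_e(k)$. If $e(k)=e$, then $e^+$ uses those with odd $j$ and $e^-$ those with even $j$.

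The complement of a core route is a core route, so the value is at most $1/2$.

*Weights.* A *block* is a single core route, a single fence route, or a pair $\{e^+,e^-\}$. Block $b$ will receive a positive rational number $w_b$. A single route starts with weight $w_b$, while the members $e^+,e^-$ of a pair start with weights $w_b$ and $\theta w_b$. After clearing denominators, we realize these weights by repeating rows, so that Hedge still starts from equal weights.

Let $\Omega=\{0\}\cup\{\pm\theta^i:i=0,1,\dots\}$. For $c>0$, let $Y_c$ be the set of vectors $z$, indexed by blocks, with all $z_b\in\Omega+\Omega$ and $\max_b|z_b|\ge c$. We choose $w$ so that

$$\inf_{z\in Y_\beta}|w\cdot z|>0. \tag{9}$$

To see that this is possible, note that $Y_{\beta/2}$ is countable and compact and does not contain $0$. Almost every positive real $w$ is orthogonal to none of its elements. Then $|w\cdot z|$ is bounded away from $0$ on $Y_{\beta/2}$, and the same holds for all nearby rational $w$.

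To find such a vector effectively, search for a positive rational $w$ and an integer $i$ with $2\theta^i\le\beta/2$ such that $|w\cdot z|>2\theta^i\sum_bw_b$ for the finitely many $z\in Y_{\beta/2}$ that can be written with exponents at most $i$. The search terminates by the preceding paragraph. Its result satisfies (9), because deleting higher powers changes each coordinate by at most $2\theta^i$.

*Reaching the bound requires a run.* Consider a round of a binary play in which link $a$ is cut. Let $\tilde w_i$ be the initial weight of route $i$, and let $\chi_i=x_i^t-\min_jx_j^t$, which is a nonnegative integer. Then

$$(1+\theta)(L^t-\lambda)=\frac{\sum_i\tilde w_i\,\theta^{2\chi_i}\big((1+\theta)A_{ia}-1\big)}{\sum_i\tilde w_i\,\theta^{2\chi_i}} .$$

The last factor in the numerator is $\theta$ or $-1$. The numerator therefore equals $w\cdot z$ with all $z_b\in\Omega+\Omega$, and the denominator is at most $\sum_i\tilde w_i$.

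Suppose that a route with $\chi_i=0$ lies in a block $b$ whose members all receive the same penalty from $a$. The terms of $z_b$ then have the same sign, and $|z_b|\ge\theta^2=\beta$. By (9), $|L^t-\lambda|$ is at least a positive constant.

Now take binary plays with $L/T\to\lambda$. By Lemma 1 the situation just described occurs in only $o(T)$ rounds. In all other rounds the link is some $(k,j)$, and one of $e(k)^\pm$ has the smallest cumulative penalty. In particular, the auxiliary links vanish in a fluid limit $m$.

The proof of Lemma 1 gives $\sum_t|\rho_t-\theta|=o(T)$. By (3), $\min_iX_i(s)=s/2$ for all $s$. The values of $X$ on a core route and on its complement sum to $s$, so both equal $s/2$. Comparing two core routes that differ by exchanging $(k,j)$ for $(k,j')$ gives $m_{(k,j)}=m_{(k,j')}$. With $n_k=\sum_jm_{(k,j)}$ we obtain

$$X_f=\frac s2+\frac{\Lambda f(n)}{2G},\qquad X_{e^\pm}=\frac s2+\frac{\Lambda g_e(n)}{2G}.$$

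All fences are thus nonnegative. Lemma 2, with $\varphi(x)=\min(x_{e(k)^+},x_{e(k)^-})-\min_ix_i$, shows that $g_{e(k)}(n)=0$ wherever $\dot n_k>0$. Hence $n$ is a run, and the system is immortal.

*A run reaches the bound.* Suppose the system is immortal. Form the list of Proposition 2 with $T'=\lfloor(T-2H)/(2G)\rfloor$. Cut each auxiliary link $H$ times. Then cut $(k,1),\dots,(k,2G)$ for each entry $k$, and fill the remaining $O(1)$ rounds arbitrarily.

The auxiliary links raise all core and fence routes by at least $H$ relative to the pairs. An entry $k$ adds $G$ to each core route, $G+\Lambda f(k)$ to $f$, and $G+\Lambda g_e(k)$ to both $e^+$ and $e^-$. As in Proposition 2, during entries written at times in $Z$ the pair of $e(k)$ carries all but $o(1)$ of the bet. Its weight ratio alternates between $1:\theta$ and $\theta:1$, and the heavier route is always the one that is cut. Each such round costs $\lambda+o(1)$, so $L/T\to\lambda$. □

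## 7. Conclusion

We have shown that the exact worst case analysis of Hedge cannot be extended by any algorithm from independent options to general zero-sum games, even though the continuous time problem is a convex program. For games of one fixed size it is undecidable whether the classical regret bound is tight, and the same holds for the loss per round at every fixed $\beta$. Periodic schemes already fail in a $10\times9$ game. For binary adversaries, undecidability persists in the interdiction of overlapping routes, with matrices of unbounded size.

These results concern exact leading constants, and they do not exclude approximation to a prescribed accuracy. We have made no attempt to minimize the size in Theorem 1, and we leave open whether Theorem 3 holds for fractional adversaries.
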